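# School Assignment by Match Quality in Time Polynomial in the Number of Stable Cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In school choice with strict preferences, $m$ schools and $K$ priority classes, Abdulkadiroğlu, Dur and Grigoryan maximize match quality over stable assignments by solving a flow problem for each of $(K+1)^m$ cutoff vectors. We give a randomized algorithm whose running time is polynomial in the size of the problem and in the number of cutoff pairs that stable assignments actually attain. A cutoff pair records, for every school, the worst priority admitted and the best priority turned away. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such guarantee holds with only one of these two records. We also show that the vectors with a feasible flow problem form a connected set. This yields a deterministic algorithm that never solves more flow problems than exhaustive search, and sometimes solves exponentially fewer. Under the Strong Exponential Time Hypothesis, the worst-case base $K+1$ cannot be lowered for any $K$.

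## 1 Introduction

School districts usually sort applicants into a few priority classes. The resulting ties leave many stable assignments, and a district can choose among them to shorten commutes or raise achievement. Abdulkadiroğlu, Dur and Grigoryan (2024), henceforth ADG, model this choice as the maximization of a student-school match quality subject to stability. The problem is NP-hard. Their main result is that it becomes a minimum-cost flow problem once a cutoff is fixed at each school. With $m$ schools and $K$ priority classes, the optimum is therefore found by $(K+1)^m$ flow computations.

Many of these computations may be wasted on vectors that support no stable assignment. ADG remove some such vectors by bounding each school's cutoff from above and below. But the box between the bounds can be exponentially large even when stable assignments attain very few cutoffs. For large districts they turn to a local search, which need not find the optimum.

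We show that the work can be charged to the cutoffs that occur. Each assignment has two cutoffs at a school: the worst priority it admits and the best priority it turns away. We call the two resulting vectors its **cutoff pair**. Let $N$ be the number of distinct cutoff pairs of stable assignments. Our main result is a randomized algorithm that, with high probability, lists these pairs and finds an exactly optimal stable assignment in time $N^4$ times a polynomial in the size of the problem. Apart from $N$, nothing in the bound is exponential in the number of schools. The number $N$ can be linear in $m$ in problems with exponentially many stable assignments.

The first ingredient is structural. Any stable assignment can be reached from any other through steps that each stay within a single flow problem. The difficulty is that the available steps depend on the assignment, and exponentially many assignments can share a cutoff pair. The second ingredient shows that all the flow problems needed can be recovered from previously found cutoff pairs, taken two at a time. The third lists the cutoff pairs within one flow problem by evaluating determinants.

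The structural result also gives a deterministic algorithm. The vectors whose flow problem is feasible are connected by unit changes in a single cutoff, and they remain connected inside any valid bounds. It therefore suffices to visit these vectors and their neighbors.

Two lower bounds complete the analysis. First, both halves of the cutoff pair are needed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm is polynomial in the size of the problem and the number of admission cutoff profiles alone, and the same holds for rejection cutoff profiles. Second, under the Strong Exponential Time Hypothesis, the base $K+1$ is optimal in the worst case. An exponential gain over exhaustive search must then depend on the instance, as ours does.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 presents the algorithms and Section 5 the lower bounds. Section 6 concludes. The longer proofs are in the Appendix.

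## 2 Related Literature

Our starting point is ADG, whose model, admissible schools and flow problem we use. With strict priorities, an optimal stable assignment can be found in polynomial time (Irving, Leather and Gusfield, 1987; Roth, Rothblum and Vande Vate, 1993). With ties, even the cardinality objective is NP-hard (Manlove et al., 2002). Delorme et al. (2019) develop integer programming methods for such problems.

Two papers on exact algorithms are close to ours. Boehmer and Heeger (2020) allow ties on both sides. They give an algorithm for stable matching with quotas that is polynomial for a fixed number of hospitals. They also show that deciding whether all residents can be stably matched is W[1]-hard in that number. Miyazaki and Tamaki (2026) find a largest stable matching with ties in time $O^*(22.74^n)$ in one-to-one markets with $n$ agents per side. Their "selectors" record a best rejected agent, much as our rejection cutoffs do. These papers bound the running time by the dimensions of the market. We know of no earlier algorithm whose running time is polynomial in the number of attained cutoffs.

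Several of our tools are borrowed. Our steps between assignments combine rotations (Irving and Leather, 1986), vacancy chains (Blum, Roth and Rothblum, 1997) and stable improvement cycles (Erdil and Ergin, 2008). Summing over matchings with a determinant goes back to Edmonds (1967). Recovering a sparse support one coordinate at a time by Möbius inversion appears in Kaski, Koivisto and Nederlof (2012), Chakrabarty and Huang (2012) and Wendler et al. (2021); Lemma 2 applies their method. Encoding blocks of Boolean variables over a larger alphabet is a standard device for tight lower bounds (Lokshtanov, Marx and Saurabh, 2018).

## 3 The Problem

There is a set $S$ of $n$ students and a set $C$ of $m$ schools. School $c$ has capacity $\kappa_c\ge1$, and $\sum_c\kappa_c\ge n$. Student $s$ has a strict preference $P_s$ over all schools. Her priority at $c$ is $\rho_{sc}\in\{1,\dots,K\}$, with smaller numbers better, and her match quality there is a rational number $q(s,c)$. The **size** $L$ of the problem is $n+m+K$ plus the number of bits in $\kappa$ and $q$.

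An **assignment** $\mu$ places each student at a school within capacities. We write $\mu(s)$ for the school of $s$ and $\mu(c)$ for the students at $c$. Student $s$ **desires** $c$ at $\mu$ if $c\,P_s\,\mu(s)$. An assignment is **stable** if no student desires a school that has an empty seat or holds a student of strictly worse priority. It is **match quality optimal (MQO)** if it maximizes $\sum_s q(s,\mu(s))$ among stable assignments.

Define the **admission cutoff** and the **rejection cutoff** of $c$ by

$$
\rho_c(\mu)=\begin{cases}\max_{s\in\mu(c)}\rho_{sc}&\text{if }|\mu(c)|=\kappa_c,\\ K+1&\text{otherwise,}\end{cases}
\qquad
\sigma_c(\mu)=\min\big(\{\rho_{sc}:s\text{ desires }c\text{ at }\mu\}\cup\{K+1\}\big).
$$

The **cutoff pair** of $\mu$ is $(\rho(\mu),\sigma(\mu))$. Let $\mathscr P$ be the set of cutoff pairs of stable assignments, and let $N=|\mathscr P|$. Let $R$ and $\Sigma$ be the sets of their first and second components. Then $N\le|R|\,|\Sigma|$.

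For $r\in\{1,\dots,K+1\}^C$, the schools **admissible** for $s$ are

$$
C_s(r)=\{c:\rho_{sc}\le r_c\text{ and }\rho_{sd}\ge r_d\text{ for all }d\,P_s\,c\}.
$$

Let $\bar{\mathscr A}_r$ consist of the assignments that give every student an admissible school and fill every school with $r_c\le K$. ADG (Section 4.1 and Appendix A) show that one minimum-cost flow computation, in polynomial time, either maximizes match quality over $\bar{\mathscr A}_r$ or reports that this set is empty. We call this the **flow problem at $r$**. The vector $r$ is **feasible** if $\bar{\mathscr A}_r\ne\emptyset$.

The next lemma restates their characterization. Vector inequalities are coordinatewise.

**Lemma 1.** *An assignment $\mu$ is stable if and only if $\rho(\mu)\le\sigma(\mu)$. It belongs to $\bar{\mathscr A}_r$ if and only if $\rho(\mu)\le r\le\sigma(\mu)$.*

*Proof.* Stability fails exactly when a student who desires some $c$ has priority below $\rho_c(\mu)$. For the second claim, the conditions $\rho_{sd}\ge r_d$ for desired schools say that $r\le\sigma(\mu)$. The conditions $\rho_{s\mu(s)}\le r_{\mu(s)}$, together with the filling requirement, say that $\rho(\mu)\le r$. ∎

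It is convenient to have no empty seats. Lower every capacity above $n+1$ to $n+1$, which changes no cutoff. Then add dummy students until students and seats are equal in number. Dummies have priority $K+1$ and quality zero everywhere, and arbitrary preferences. Filling the empty seats of an assignment with dummies preserves its quality, its cutoff pair and its membership in each $\bar{\mathscr A}_r$. We use this **balanced** form in Sections 4.1 and 4.2 and in Appendix A. It has at most $m(n+1)$ students, and $\rho_c(\mu)$ is always the worst priority in $\mu(c)$.

## 4 Match Quality Optimization Algorithms

### 4.1 Moving between Stable Assignments

Fix a stable $\mu$ with cutoff pair $(a,b)$. For $U\subseteq C$, let $r^U$ be the vector equal to $b$ on $U$ and to $a$ elsewhere.

Consider students $y_0,\dots,y_k,z_1,\dots,z_l$, with $k,l\ge0$, who are assigned to pairwise different schools. Write $z_0=y_0$, $p_i=\mu(y_i)$ and $V=\{p_0,\dots,p_k\}$. Obtain $\nu$ from $\mu$ by moving

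- $y_i$ to $p_{i-1}$ for $1\le i\le k$,
- $z_i$ to $\mu(z_{i+1})$ for $0\le i<l$, and $z_l$ to $p_k$.

We call this an **exchange** at $\mu$ if $\nu\in\bar{\mathscr A}_{r^V}$ and, for $1\le i\le k$, student $y_i$ desires $p_{i-1}$ at $\mu$ and has priority $b_{p_{i-1}}$ there. In words, $y_0$ gives up her seat. This starts a vacancy chain and a rejection chain, and the two chains meet at $p_k$.

The **links** of $\mu$ are the vectors $a$ and $b$, and the vectors $r^V$ of all exchanges at $\mu$. Write $\mu\to\nu$ if $\nu\in\bar{\mathscr A}_r$ for some link $r$ of $\mu$. By Lemma 1, $\nu$ is then stable and $\mu\in\bar{\mathscr A}_r$ as well.

**Proposition 1.** *For any stable assignments $\mu$ and $\nu$, there is a sequence $\mu=\mu_0\to\mu_1\to\dots\to\mu_T=\nu$.*

The proof changes a tie-breaker one adjacent swap at a time. Each swap is absorbed by rotations and at most one further exchange.

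### 4.2 Searching over Cutoff Pairs

We first need to see which cutoff pairs occur within one flow problem.

**Lemma 2.** *Let $\delta\in(0,1)$. After one random draw of polynomially many bits in $L$ and $\log(1/\delta)$, the following holds with probability at least $1-\delta$, simultaneously for all $r$. The cutoff pairs of the assignments in $\bar{\mathscr A}_r$ can be listed in time $N^2\cdot\mathrm{poly}(L,\log(1/\delta))$.*

Next we need the links of assignments that we know only through their cutoff pairs. Take two cutoff pairs $(a,b)$ and $(a',b')$ in $\mathscr P$, possibly equal, and define the vectors $r^U$ from $(a,b)$. For each school $v$, carry out the following construction.

1. Let $U=\{c\ne v:a'_c>a_c\}$.
2. Form a bipartite graph $G(U,v)$ between students and seats. Delete one seat of $v$, and mark one seat of each school in $U$ as **reserved**. Join $s$ to a seat of $c$ if $c\in C_s(r^{U\cup\{v\}})$ and, when the seat is reserved, also $\rho_{sc}>a_c$.
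3. Let $Z$ be the set of students $z$ such that $G(U,v)-z$ has a perfect matching.
4. Let $D=\{c:c\in C_z(r^{U\cup\{v,c\}})\text{ for some }z\in Z\}$.

The **candidates** of the two pairs are $a$, $b$, and the vectors

$$
r^{U\cup\{v\}}\qquad\text{and}\qquad r^{U\cup\{v,u\}\cup(C\setminus D)}\qquad(v,u\in C).
$$

There are at most $m^2+m+2$ candidates, and they can be computed in polynomial time.

Call a set $\mathscr L\subseteq\mathscr P$ **closed** if the following holds: whenever $r$ is a candidate of two members of $\mathscr L$, taken in either order, the cutoff pair of every assignment in $\bar{\mathscr A}_r$ lies in $\mathscr L$.

**Lemma 3.** *If $\mathscr L$ is closed and contains the cutoff pair of $\mu$, then every link of $\mu$ is a candidate of two members of $\mathscr L$.*

The idea is to discover the vacancy chain of an exchange in pieces. The pair $(a',b')$ records an initial piece through the schools whose admission cutoffs have risen. The set $D$ contains the schools that a rejection chain can reach, given that piece. Outside $D$, cutoffs can be raised without obstructing any rejection chain. This exposes a stable assignment whose cutoff pair records a longer piece.

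**Pair Search Algorithm**

***Step 0:*** *Make the random draw of Lemma 2. Run deferred acceptance with any tie-breaker, and let $\mathscr L$ contain the cutoff pair of its outcome.*

***Step $t\ge1$:*** *Choose an ordered couple of members of $\mathscr L$, possibly equal, that has not been chosen before. For each of its candidates $r$, list the cutoff pairs in $\bar{\mathscr A}_r$ and add them to $\mathscr L$. If no couple remains, solve the flow problem at $a$ for every $(a,b)\in\mathscr L$ and return the best solution.*

Our main result is the following.

**Proposition 2.** *For every problem and every $\delta\in(0,1)$, with probability at least $1-\delta$, Pair Search stops in time*

$$N^4\cdot\mathrm{poly}(L,\log(1/\delta)),$$

*ends with $\mathscr L=\mathscr P$, and returns an MQO assignment.*

*Proof.* Condition on the event in Lemma 2. Then $\mathscr L\subseteq\mathscr P$ throughout, so at most $N^2$ couples are chosen. Each requires at most $m^2+m+2$ listings, which gives the time bound.

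The final $\mathscr L$ is nonempty and closed. By Lemma 3, if it contains the pair of $\mu$ and $\mu\to\nu$, then it contains the pair of $\nu$. Proposition 1 now gives $\mathscr L=\mathscr P$. Finally, an MQO assignment $\mu^*$ lies in $\bar{\mathscr A}_{\rho(\mu^*)}$, and every flow solution is stable. ∎

The algorithm does not need to know $N$.

### 4.3 A Deterministic Search

A **box** is a set $\Lambda=\{r:\underline r\le r\le\overline r\}$ of vectors in $\{1,\dots,K+1\}^C$. It is **valid** if it contains $R$. The whole grid is valid, and the bounding procedures of ADG are designed to produce smaller valid boxes. Let $F$ be the set of feasible vectors. Two vectors are **neighbors** if they differ in a single coordinate, and by one.

**Cutoff Walk Algorithm**

***Step 0:*** *Run deferred acceptance with any tie-breaker, and solve the flow problem at the admission cutoffs of its outcome.*

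***Step $t\ge1$:*** *Solve the flow problem at an untried vector in $\Lambda$ that has a neighbor already found feasible. If there is no such vector, return the best solution found.*

**Proposition 3.** *For every valid box $\Lambda$, the set $F\cap\Lambda$ is connected under the neighbor relation. Cutoff Walk returns an MQO assignment after solving at most*

$$\min\{|\Lambda|,\ 1+2m\,|F\cap\Lambda|\}$$

*flow problems.*

*Proof.* For stable $\mu$, let $I(\mu)=\{r\in\Lambda:\rho(\mu)\le r\le\sigma(\mu)\}$. This is a nonempty box, so it is connected. By Lemma 1, $F\cap\Lambda$ is the union of these boxes.

Suppose $\mu\to\nu$ through the link $r$. The coordinatewise maximum of $\rho(\mu)$ and $\rho(\nu)$ lies in $\Lambda$. It is at most $r$, and hence at most $\sigma(\mu)$ and $\sigma(\nu)$. It therefore belongs to both $I(\mu)$ and $I(\nu)$. Connectedness follows from Proposition 1.

The walk thus visits all of $F\cap\Lambda$, which contains $R$. It tries no vector twice, and each vector has at most $2m$ neighbors. ∎

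Both algorithms can be exponentially faster than exhaustive search within the best possible bounds.

**Example 1.** There are $k$ students of type A and $k$ of type B. School $h$ has $k$ seats, and schools $c_1,\dots,c_k$ have one each. Everyone ranks the schools in the order $h,c_1,\dots,c_k$. All students have priority 1 at $h$. At the other schools, type A has priority 1 and type B has priority 2.

A stable assignment places any $k$ students at $h$. If $j$ students of type A remain, they take $c_1,\dots,c_j$ in any order, and the remaining students of type B take the rest. The cutoff pair depends only on $j$, and at most four vectors lie between its two components. Hence $N=k+1$ and $|F|\le4(k+1)$, and both algorithms run in polynomial time.

However, every $c_i$ has admission cutoff 2 when $j=0$ and 1 when $j=k$. So every valid box has at least $2^k$ vectors. There are also at least $k!$ stable assignments.

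## 5 Limits to Further Improvement

Admission cutoffs determine which flow problems must be solved, so one might hope to replace $N$ by $|R|$ in Proposition 2. This is unlikely to be possible.

**Proposition 4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm finds an MQO assignment with probability at least $2/3$ within either of the following time bounds, even when all qualities are 0 or 1:*

1. *$\mathrm{poly}(L,|R|)$, even for $K=3$;*
2. *$\mathrm{poly}(L,|\Sigma|)$, even for $K=1$.*

Proposition 2 shows that time $\mathrm{poly}(L,|R|+|\Sigma|)$ is attainable.

We turn to the worst case. The Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001) states that for every $\lambda<1$ there is a $k$ such that $k$-SAT on $t$ variables cannot be solved in time $2^{\lambda t}\,\mathrm{poly}(t)$.

**Proposition 5.** *Assume SETH. For every fixed $K\ge1$ and $\varepsilon\in(0,1)$, no algorithm finds an MQO assignment in time $(K+1-\varepsilon)^m\,\mathrm{poly}(L)$, even when all qualities are 0 or 1. Under the randomized form of SETH, the same holds for bounded-error algorithms.*

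## 6 Discussion

An exact optimum can be found at a cost governed by how much the cutoffs vary across stable assignments. A district with many schools is tractable whenever few cutoff pairs occur, however many assignments share them.

The number $N$ can be exponential in $m$, and $N^4$ can exceed $(K+1)^m$. Running the two algorithms side by side gives the better of their bounds. We have not measured $N$ or $|F|$ on district data, and we do not study incentives. We leave open whether Pair Search can be made deterministic and how far its exponent can be reduced.

## A Proofs of Main Results

### A.1 Proof of Proposition 1

A **tie-breaker** $\tau$ gives each school a strict order on students that refines its priorities. "Above" and "below" refer to this order. An assignment is **$\tau$-stable** if, at each school, every student who desires it is below every student assigned to it.

A $\tau$-stable assignment is stable. Conversely, a stable $\mu$ is $\tau$-stable when each school $c$ puts $\mu(c)$ first within each priority class. By Gale and Shapley (1962), each $\tau$ has a **student-optimal** $\tau$-stable assignment, which every student weakly prefers to every other $\tau$-stable assignment. We say that $\nu$ is **reachable** from $\mu$ if a sequence of arrows, possibly empty, leads from $\mu$ to $\nu$.

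Given a $\tau$-stable $\mu$, let $w_d$ be the lowest student in $\mu(d)$. Consider the schools $e$ that $w_d$ likes less than $d$ and at which she is above $w_e$. Let $f(d)$ be her favorite among them, if there is one. The next two lemmas adapt the classical theory of rotations.

**Lemma 4.** *Suppose $f$ has a cycle. Obtain $\mu'$ by moving $w_d$ to $f(d)$ for each $d$ on the cycle. Then $\mu'$ is $\tau$-stable, $\mu\to\mu'$, and $\mu'\to\mu$.*

*Proof.* Fix a school $e$. Every student in $\mu'(e)$ is weakly above $w_e$. A student who desires $e$ at $\mu'$ either desired it at $\mu$, or is $w_e$, or passed over $e$ when she moved. In each case she is weakly below $w_e$. Hence $\mu'$ is $\tau$-stable and $\rho(\mu')\le\rho(\mu)\le\sigma(\mu')$.

No student is better off, so $\sigma(\mu')\le\sigma(\mu)$. By Lemma 1, $\mu'\in\bar{\mathscr A}_{\rho(\mu)}$ and $\mu\in\bar{\mathscr A}_{\sigma(\mu')}$. ∎

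**Lemma 5.** *Any two $\tau$-stable assignments are reachable from each other.*

*Proof.* Let $\mu\ne\nu$ be $\tau$-stable, with every student weakly preferring $\mu$. Let $X=\{d:\mu(d)\ne\nu(d)\}$. For $d\in X$, some student in $\mu(d)\setminus\nu(d)$ desires $d$ at $\nu$. She is below all of $\nu(d)$, and hence so is $w_d$.

In particular, $e=\nu(w_d)$ differs from $d$. So $e\in X$, and $w_d$ likes $e$ less than $d$. Since $w_d\in\nu(e)$, she is above $w_e$ at $e$. Thus $f(d)$ exists and she weakly prefers it to $e$. If $f(d)\notin X$, then at $\nu$ she desires $f(d)$ and is above its student $w_{f(d)}$, a contradiction.

So $f$ maps $X$ into $X$ and has a cycle there. Lemma 4 gives a $\tau$-stable $\mu'$ that is worse than $\mu$ for some students and still weakly better than $\nu$ for all. Repeating this, we reach $\nu$, with arrows in both directions. Taking the initial $\mu$ to be student-optimal proves the lemma. ∎

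**Lemma 6.** *Suppose that $x$ is immediately above $y$ at school $c$ under $\tau$, and that $\rho_{xc}=\rho_{yc}$. Let $\tau'$ swap these two students at $c$. From any $\tau$-stable assignment, some $\tau'$-stable assignment is reachable.*

*Proof.* By Lemma 5, we may start from the student-optimal $\tau$-stable assignment $\mu$. If it is $\tau'$-stable, we are done. Otherwise $x\in\mu(c)$, and $y$ is the highest student who desires $c$. All comparisons below use $\tau$ unless stated otherwise.

*The vacancy chain.* Set $y_0=x$ and $p_0=c$. As long as someone desires $p_i$, let $y_{i+1}$ be the highest such student at $p_i$, and set $p_{i+1}=\mu(y_{i+1})$. Thus $y_1=y$.

No school repeats. At a first repetition we would have a cycle of schools, and could move each $y_i$ on it to $p_{i-1}$. Each of these schools would admit the highest student who desired it, and no new desires would arise. The result would be $\tau$-stable and better for the students who move, contradicting optimality.

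We therefore obtain distinct schools $p_0,\dots,p_k$, with $k\ge1$, satisfying

$(*)$ $\mu$ is $\tau$-stable; $\mu(y_i)=p_i$ for all $i$; $y_{i+1}$ is the highest student desiring $p_i$ for $i<k$; and nobody desires $p_k$.

From here on we use only $(*)$. Let $V=\{p_0,\dots,p_k\}$.

*The rejection chain.* Give each school $d\ne p_k$ a threshold student $t_d$, by setting $t_{p_i}=y_{i+1}$ for $i<k$ and $t_d=w_d$ for $d\notin V$. Say that $d$ **accepts** $z$ if $d=p_k$ or $z$ is above $t_d$ at $d$.

For $z=x$, or for $z$ assigned outside $V$, let $g(z)$ be her favorite accepting school among those she likes less than $\mu(z)$. It exists because she neither attends nor desires $p_k$. Set $z_0=x$, and set $z_{i+1}=w_{g(z_i)}$ as long as $g(z_i)\notin V$.

*Case 1: the chain never enters $V$.* Then $d\mapsto g(w_d)$ has a cycle outside $V$. A student who is not accepted by $p_i$ is not above $y_{i+1}$ there, and so is not above $w_{p_i}$. Hence $g(w_d)=f(d)$ on the cycle, and Lemma 4 applies.

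The students who move leave schools outside $V$, and pass only schools that do not accept them. So $(*)$ continues to hold with the same $y_i$ and $p_i$. We replace $\mu$ by the new assignment and rebuild the rejection chain. Each repetition makes some students worse off and none better off, so Case 2 eventually occurs.

*Case 2: $g(z_l)=p_j$ for some $l$ and $j$.* The schools $g(z_0),\dots,g(z_{l-1})$ are distinct, since otherwise the chain would be periodic. Obtain $\nu$ by moving $y_i$ to $p_{i-1}$ for $1\le i\le j$, and $z_i$ to $g(z_i)$ for $0\le i\le l$.

At $\nu$, nobody desires $p_k$. At each other school $d$, every assigned student is weakly above $t_d$. Every student who desires $d$ is weakly below $t_d$, except that $x$ desires $c$. To see the last claim, note that new desires arise only for the students $z_i$. They concern schools that do not accept $z_i$, and her former school, where she is the threshold student if $i\ge1$. Under $\tau'$, student $x$ is below $t_c=y$ at $c$, and no other comparison changes. Hence $\nu$ is $\tau'$-stable.

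It remains to show that $\mu\to\nu$. Define the vectors $r^U$ from the cutoff pair of the current $\mu$, and let $V_j=\{p_0,\dots,p_j\}$. The priority of $t_d$ at $d$ is $r^V_d$, and $r^V_{p_k}=K+1$. Since $\rho_{xc}=\rho_{yc}$, the previous paragraph gives $r^{V_j}\le r^V\le\sigma(\nu)$.

Every student who moves enters a school in $V_j$ or outside $V$, and at those schools $r^{V_j}$ and $r^V$ agree. So $\rho(\nu)\le r^{V_j}$, and therefore $\nu\in\bar{\mathscr A}_{r^{V_j}}$. Thus $y_0,\dots,y_j,z_1,\dots,z_l$ form an exchange at $\mu$, and $\mu\to\nu$. ∎

To prove Proposition 1, choose tie-breakers under which $\mu$ and $\nu$ are respectively stable. One can be turned into the other by adjacent swaps within priority classes. Apply Lemma 6 for each swap, and finish with Lemma 5. ∎

### A.2 Proof of Lemma 2

Call $(\rho(\mu),-\sigma(\mu))\in\mathbb Z^{2m}$ the **signature** of $\mu$. Each coordinate has $K+1$ possible values. For a student $s$ and a school $c$, define $e^{sc}\in\mathbb Z^{2m}$ as follows.

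- In the first half, coordinate $d$ is $\rho_{sc}$ if $d=c$, and 1 otherwise.
- In the second half, coordinate $d$ is $-\rho_{sd}$ if $d\,P_s\,c$, and $-(K+1)$ otherwise.

The signature of $\mu$ is the coordinatewise maximum of the vectors $e^{s\mu(s)}$.

Let $n'$ be the number of seats, and introduce a variable $\xi_{sj}$ for each student $s$ and seat $j$. Fix $r$, and let $\theta$ be a vector of possible values for the first $i$ coordinates. Define

$$
\Phi_r(\theta)=\sum_\pi\operatorname{sgn}(\pi)\prod_s\xi_{s\pi(s)}.
$$

The sum runs over bijections $\pi$ from students to seats whose assignment lies in $\bar{\mathscr A}_r$ and has a signature beginning with $\theta$. Different bijections give different monomials. So $\Phi_r(\theta)$ is a nonzero polynomial exactly when $\theta$ begins the signature of some member of $\bar{\mathscr A}_r$. In that case we say that $\theta$ **occurs**.

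Let $M_r(\theta)$ be the following $n'\times n'$ matrix. Its $(s,j)$ entry is $\xi_{sj}$ if the school $c$ of seat $j$ lies in $C_s(r)$ and the first $i$ coordinates of $e^{sc}$ are at most $\theta$. All other entries are zero. Expanding the determinant gives

$$
\det M_r(\theta)=\sum_{\theta'\le\theta}\Phi_r(\theta'),\tag{1}
$$

where $\theta'$ also has length $i$.

Draw the $\xi_{sj}$ independently and uniformly from $\{1,\dots,H\}$, where $H$ is the least power of two with $H\ge2mn'(K+1)^{3m}/\delta$. A nonzero polynomial of degree $n'$ vanishes at such a point with probability at most $n'/H$ (Schwartz, 1980). There are at most $2m(K+1)^{3m}$ choices of $r$ and nonempty $\theta$. So with probability at least $1-\delta$, every nonzero $\Phi_r(\theta)$ takes a nonzero value. Assume this event.

We list the occurring vectors by length, starting from the empty vector. Given those of length $i-1$, form all their extensions by one coordinate. There are at most $(K+1)N$ extensions, and $\Phi_r$ vanishes on all other vectors of length $i$. Process the extensions in lexicographic order. Equation (1) then gives each value $\Phi_r(\theta)$ as a determinant minus previously computed values. Keep the extensions whose value is nonzero.

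After $2m$ rounds we have exactly the signatures in $\bar{\mathscr A}_r$. Each round uses at most $(K+1)N$ determinants and $(K+1)^2N^2$ comparisons and subtractions. All integers involved have absolute value at most $n'!\,H^{n'}$, so their length is polynomial in $L$ and $\log(1/\delta)$. ∎

### A.3 Proof of Lemma 3

We use one consequence of the definition of admissibility:

$(**)$ A school admissible for $s$ stays admissible when its own cutoff weakly rises and the other cutoffs weakly fall.

Let $(a,b)$ be the cutoff pair of $\mu$. The links $a$ and $b$ are candidates by definition. So fix an exchange $y_0,\dots,y_k,z_1,\dots,z_l$ at $\mu$. For $0\le j\le k$, put

$$
V_j=\{p_0,\dots,p_j\},\qquad U_j=\{p_i:i<j,\ a_{p_i}<b_{p_i}\}.
$$

Note that $r^{U_j\cup\{p_j\}}=r^{V_j}$. Call $j$ **recorded** if some $(a',b')\in\mathscr L$ satisfies $\{c\ne p_j:a'_c>a_c\}=U_j$.

The index 0 is recorded by $(a,b)$ itself. If $k$ is recorded, then the link $r^{V_k}$ is a candidate. It therefore suffices to show that whenever $j<k$ is recorded, some $h>j$ is recorded.

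Fix such a $j$, and apply the construction of Section 4.2 with $v=p_j$ and $U=U_j$. Say that $s$ **reaches** $c$ if $c\in C_s(r^{V_j\cup\{c\}})$. Then $D$ is the set of schools reached by students in $Z$.

*Step 1: describing $Z$.* Starting from $\mu$, remove $y_0$ and move $y_i$ to $p_{i-1}$ for $1\le i\le j$. Give $y_i$ the reserved seat if $p_{i-1}$ has one. This defines a matching $\pi$ in $G(U_j,p_j)$ that covers every seat and misses only $y_0$. Indeed, students who stay are admissible under every vector between $a$ and $b$. A student $y_i$ who moves has priority $b_{p_{i-1}}$ at $p_{i-1}$, and priority at least $b_d$ at every school $d$ that she prefers to it.

An **alternating path** is a sequence of distinct students $x_0=y_0,x_1,\dots,x_t$ in which each $x_i$, for $i<t$, is joined to the seat that $x_{i+1}$ holds in $\pi$. The set $Z$ consists exactly of the endpoints of alternating paths. One inclusion follows by shifting seats along the path. The other follows by taking the symmetric difference of $\pi$ with a perfect matching of $G(U_j,p_j)-z$.

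*Step 2: choosing $h$.* The students $z_1,\dots,z_l$ hold unreserved seats outside $V_k$. The outcome of the exchange lies in $\bar{\mathscr A}_{r^{V_k}}$. So by $(**)$, the sequence $z_0,\dots,z_l$ is an alternating path and $z_l$ reaches $p_k$. Hence $p_k\in D$.

Let $h>j$ be the least index with $p_h\in D$, and put $u=p_h$. Take a shortest alternating path $x_0,\dots,x_t$ whose endpoint reaches $u$. For $i<t$, let $d_i$ be the school of $x_{i+1}$ under $\pi$, and let $d_t=u$. Each $x_i$ lies in $Z$ and reaches $d_i$. By minimality, no $x_i$ with $i<t$ reaches $u$.

Thus $d_i\in D\setminus\{u\}$ for $i<t$, and so $d_i$ is none of $p_{j+1},\dots,p_h$. It follows that the path contains none of $y_{j+1},\dots,y_h$.

*Step 3: a new assignment.* Starting from $\pi$, give each $x_i$ with $i<t$ the seat of $x_{i+1}$. Send $x_t$ to $u$, and move $y_i$ to $p_{i-1}$ for $j<i\le h$. Student $y_{j+1}$ fills the deleted seat, and $x_t$ replaces $y_h$. The result is an assignment $\nu$. Let

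$$
W=V_j\cup\{u\}\cup(C\setminus D).
$$

The vector $r^W$ is a candidate, and $V_h\subseteq W$ by the choice of $h$. We claim that

$$
\rho(\nu)\le r^{V_h}\le r^W\le\sigma(\nu).\tag{2}
$$

For the first inequality, each $x_i$ has priority at most $r^{V_j\cup\{u\}}_{d_i}$ at $d_i$. Every other student either keeps her school under $\mu$, or is some $y_i$ placed at $p_{i-1}\in V_h$ with priority $b_{p_{i-1}}$.

For the last inequality, a student off the path is weakly better off than at $\mu$. She therefore has priority at least $b_c$ at any school $c$ that she desires. Now suppose that some $x_i$ prefers $c$ to $d_i$ and that $\rho_{x_ic}<r^W_c$. Since $x_i$ reaches $d_i$, we have $\rho_{x_ie}\ge r^{V_j}_e$ for every school $e$ that she prefers to $d_i$. This includes $c$ and all schools she prefers to $c$. Hence $c\in W\setminus V_j$, we have $\rho_{x_ic}<b_c$, and $x_i$ reaches $c$.

So $c\in D$, which forces $c=u$. For $i<t$ this contradicts minimality. For $i=t$ it contradicts $c\ne d_t$. This proves (2).

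*Step 4: $h$ is recorded.* By (2) and Lemma 1, $\nu\in\bar{\mathscr A}_{r^W}$. Since $\mathscr L$ is closed, it contains the cutoff pair of $\nu$. The first inequality in (2) gives

$$\{c\ne p_h:\rho_c(\nu)>a_c\}\subseteq U_h.$$

Conversely, each $c\in U_j$ has a student of priority greater than $a_c$ in its reserved seat. Each $c\in U_h\setminus U_j$ equals $p_{i-1}$ for some $j<i\le h$, and holds $y_i$, whose priority is $b_c>a_c$. The two sets are therefore equal, and $h$ is recorded. ∎

## B Computational Complexity Results

In this appendix we use the original form of the problem, without dummies. Each construction has a school $o$ with more seats than there are students. We give preference lists only down to $o$, because no stable assignment places a student lower. Unspecified priorities equal $K$, and unspecified qualities equal 0.

We repeatedly use one observation. If at least $\kappa_c$ students rank $c$ first, then $c$ is full in every stable assignment.

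### B.1 Proof of Proposition 4

Take a 3-CNF formula with $M\ge2$ clauses, each having three distinct literals. Clause indices are taken modulo $M$. For each part we build a problem with two properties:

- the optimal quality is positive if and only if the formula is satisfiable;
- if the formula is unsatisfiable, then $|R|=1$ (Part 1) or $|\Sigma|=1$ (Part 2).

This suffices. Run the supposed algorithm for as long as its bound allows when the relevant set is a singleton. Answer "unsatisfiable" exactly when it has returned a stable assignment of quality zero. The answer is correct with probability at least $2/3$, so 3-SAT is in BPP.

Both constructions have, for each variable $x$, a one-seat school $h_x$ and students $t_x$ and $t_{\neg x}$. These two students rank $h_x$ first and have priority 1 there. Nobody else lists $h_x$, so it holds exactly one of them in any stable assignment. Below, $\ell$ is a literal of the variable $x$.

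*Part 1.* Let $K=3$. For each clause $j$, add a one-seat school $d_j$, and a one-seat school $c_{j\ell}$ for each of its literals $\ell$. The lists are as follows, with any order inside a group.

| Student | List |
|---|---|
| $t_\ell$ | $h_x$; all schools $c_{j\ell}$; $o$ |
| $u_j$ | the three schools $c_{j\ell}$; $d_j$; $o$ |
| $v_{j\ell}$ | $d_{j+1}$; $c_{j\ell}$; $o$ |

At $c_{j\ell}$, students $v_{j\ell},t_\ell,u_j$ have priorities $1,2,3$. At $d_j$, student $u_j$ has priority 1 and each $v_{j-1,\ell}$ has priority 2. Set $q(u_1,c_{1\ell})=1$ for the literals $\ell$ of clause 1.

In a stable assignment, $u_j$ receives $d_j$ or better, and $v_{j\ell}$ receives $c_{j\ell}$ or better. These $4M$ students thus fill the $4M$ new seats. Call $\ell$ true if $t_\ell$ is at $h_x$.

Suppose $u_j$ is at $c_{j\ell}$. Then $\ell$ is true, since otherwise $t_\ell$ would be at $o$ and would block with $c_{j\ell}$. Moreover, $v_{j\ell}$ is at $d_{j+1}$, so $u_{j+1}$ is at some $c_{j+1,\ell'}$. Continuing around the clauses, the formula is satisfied.

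If the formula is unsatisfiable, every $u_j$ is therefore at $d_j$ and every $v_{j\ell}$ is at $c_{j\ell}$. The quality is zero, and the admission cutoff is 4 at $o$ and 1 elsewhere. So $|R|=1$.

Conversely, take a satisfying truth assignment. Place $t_\ell$ at $h_x$ if $\ell$ is true, and at $o$ otherwise. In each clause $j$ choose a true literal $\ell$, and place $u_j$ at $c_{j\ell}$ and $v_{j\ell}$ at $d_{j+1}$. Place each other $v_{j\ell'}$ at $c_{j\ell'}$. Nobody desires a school held by a $u_j$. Each $d_j$ holds a student of priority 2 and is desired only by such students. All other desired schools hold students of priority 1. The assignment is stable and has quality 1.

*Part 2.* Let $K=1$, so that stability means that nobody desires a school with an empty seat. Add a one-seat school $c_\ell$ for each literal and a three-seat school $d_j$ for each clause. The lists are as follows.

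| Student | List |
|---|---|
| $t_\ell$ | $h_x$; $c_\ell$; $o$ |
| $s_{j\ell}$, for $\ell$ in clause $j$ | $d_j$; $c_\ell$; $d_{j+1}$; $o$ |

Set $q(s_{1\ell},d_2)=1$ for the literals $\ell$ of clause 1.

In a stable assignment every $d_j$ is full, so all the students $s_{j\ell}$ attend these schools. For each variable, exactly one of $c_x$ and $c_{\neg x}$ is then occupied, namely by the student not at $h_x$. Call the corresponding literal true.

Say that $s_{j\ell}$ moves if she is at $d_{j+1}$. Since all the $d_j$ are full, the same number of students move from each clause. A student $s_{j\ell}$ can move only if $c_\ell$ is full, that is, only if $\ell$ is true. So if anyone moves, the formula is satisfied.

If the formula is unsatisfiable, nobody moves. The quality is zero, and the rejection cutoff is 1 at each $h_x$ and 2 elsewhere. So $|\Sigma|=1$. Conversely, given a satisfying truth assignment, place $t_\ell$ at $c_\ell$ exactly when $\ell$ is true, and let one student with a true literal move from each clause. This gives a stable assignment of quality 1. ∎

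### B.2 Proof of Proposition 5

Choose an integer $\gamma$ and put $g=(K+1)\gamma$. Call a vector in $\{1,\dots,K+1\}^g$ **uniform** if it takes each value exactly $\gamma$ times. The number of uniform vectors is the largest of at most $(g+1)^{K+1}$ multinomial coefficients that sum to $(K+1)^g$. Hence, if $2^\beta$ is the largest power of two not exceeding this number, then $\beta=g\log_2(K+1)-O(\log g)$. Fix $\gamma$ so large that $\beta\ge2$ and

$$
\lambda:=\frac{(g+K)\log_2(K+1-\varepsilon)}{\beta}<1.
$$

Take a $k$-CNF formula with $t$ variables and $M\ge1$ nonempty clauses. Split the variables into $\lceil t/\beta\rceil$ blocks of size $\beta$, adding unused variables if needed. Encode the truth assignments of each block injectively by uniform vectors.

*Level students.* For each block $B$, create $g$ one-seat schools, which index the coordinates of its vectors. Also create schools $h_{B,1},\dots,h_{B,K}$, each with $g-\gamma$ seats. For each one-seat school $c$ of $B$ and each $j\le K$, create a student $s_{c,j}$ with list $h_{B,j},c,o$. She has priority $j$ at $c$, and quality 1 at $h_{B,j}$ and at $c$.

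*Pattern students.* For each clause, consider the truth assignments that satisfy it, defined on the blocks that it meets. Encode each as a vector $\alpha$ indexed by the one-seat schools of those blocks, and create one student for this clause and this $\alpha$. She ranks a common school $h_0$ first, then the schools $c$ with $\alpha_c\le K$ in any order, and then $o$. Her priority at such a school $c$ is $\alpha_c$. Her quality is 1 at $h_0$ and at $o$.

The capacity of $h_0$ is the number of pattern students minus $M$. This is positive, since $\beta\ge2$ gives each clause at least two pattern students. Everyone has priority 1 at $h_0$ and at the schools $h_{B,j}$.

We claim that the optimal quality equals $n$ if and only if the formula is satisfiable.

Suppose that a satisfying assignment is encoded by $r$. Place $s_{c,j}$ at $c$ if $r_c=j$, and at her first choice otherwise. For each clause, place the pattern student who agrees with $r$ at $o$, and the others at $h_0$. The schools $h_0$ and $h_{B,j}$ are then exactly full. Any other desired school $c$ is desired only by pattern students of priority $r_c\le K$, and it holds a student of that same priority. The assignment is stable and has quality $n$.

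Conversely, let $\mu$ be stable with quality $n$, so that every student has quality 1. The schools $h_0$ and $h_{B,j}$ are full. For each block $B$ and each $j\le K$, exactly $\gamma$ students $s_{c,j}$ are therefore at their one-seat schools. The other $\gamma$ one-seat schools of $B$ are empty. So $\rho(\mu)$ is uniform on every block.

Exactly $M$ pattern students are at $o$. For each of them, stability gives $\rho_c(\mu)\le\alpha_c$ throughout her blocks. All uniform vectors have the same sum, so equality holds. Two students of the same clause cannot both agree with $\rho(\mu)$, so each clause has exactly one student at $o$. Thus $\rho(\mu)$ encodes a truth assignment on every block met by a clause, and this assignment satisfies every clause.

The problem has $m=(g+K)\lceil t/\beta\rceil+2$ schools and at most $Kg\lceil t/\beta\rceil+2^{\beta k}M$ students. For fixed $k$, its size is polynomial in $t$. An algorithm with the stated running time would therefore solve $k$-SAT in time $2^{\lambda t}\,\mathrm{poly}(t)$ for every $k$. Since $\lambda<1$ does not depend on $k$, this contradicts SETH. The reduction is deterministic, so it applies to bounded-error algorithms as well. ∎
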